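\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Law of Large Numbers and Estimator Consistency in a Tumor Recurrence Model with Finite Carrying Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the tumor recurrence model of Leder, Wang and Zhang. A tumor starts with $n$ drug-sensitive cells of net growth rate $\lambda_0<0$ and $n^{\beta}$ resistant cells of intrinsic net growth rate $\lambda_1>0$. Sensitive cells produce resistant mutants at rate $n^{-\alpha}$, and crowding slows the division of resistant cells. For $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$ and $\beta>1+\lambda_1/\lambda_0$, those authors proved a functional law of large numbers up to recurrence and the consistency of estimators of $\alpha$, $\beta$, $\lambda_0$ and $\lambda_1$. We give a short, self-contained proof of both theorems under the same hypotheses. After the resistant population is discounted by $e^{-\lambda_1 t}$, competition among resistant cells can only reduce its distance from the deterministic solution, and Doob's inequality bounds what remains. The number of surviving clones is then bounded below by the Cauchy--Schwarz inequality. The argument also shows that the expected maximal relative error of the pre-existing clone is $O(n^{-\beta/2})$, which removes a restriction on the original rate.

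\medskip
\noindent\textbf{Keywords:} Birth--death process; Law of large numbers; Parameter estimation; Carrying capacity
\end{abstract}

\section{Introduction}

A tumor that shrinks under therapy often grows back from drug-resistant cells. Some of these cells are present before treatment and others arise by mutation during it. The time of relapse and the clonal composition of the relapsed tumor therefore carry information about growth and mutation rates that are hard to observe directly.

Branching processes give a way to recover this information. Foo and Leder \cite{foo2013} obtained uniform-in-time approximations for a declining sensitive population that is rescued by resistant mutants. Leder et al.\ \cite{leder2024} used measures of clonal diversity at recurrence, including the Simpson index, to build consistent estimators from a single sample. In both works the growth rates do not depend on tumor size. Leder, Wang and Zhang \cite{lwz} then introduced a carrying capacity and proved two main theorems. Their Theorem~1 is a functional law of large numbers (FLLN): the ratio of each subpopulation to its deterministic approximation tends to one, uniformly up to recurrence. Their Theorem~2 states that four estimators computed at recurrence are consistent.

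Recurrence takes a time of order $\log n$, where $n$ is the initial tumor size, and the resistant cells start at vanishing density. The classical FLLN on bounded intervals \cite{ethier2009} is therefore not enough. Barbour et al.\ \cite{barbour2016,barbour2015} studied escape from low density by joining a branching approximation to a deterministic one. Bansaye et al.\ \cite{bansaye2024} proved convergence of the ratio of an invading population to its ODE approximation, and \cite{lwz} follows that approach. In another direction, Berestycki et al.\ \cite{bbl2010} used a monotone drift to compare a coalescent with a deterministic curve, and Bansaye \cite{bansaye2019} developed this idea for general non-expansive flows.

The only earlier proof of the two theorems that we know of is the one in \cite{lwz}. It estimates the ODE through a two-phase auxiliary system. It treats the resistant population and the pre-existing clone separately, each with second moment bounds and Gronwall's inequality with a random exponent. It counts clones by two couplings and a limit theorem from \cite{leder2024}. Finally, it finds the size of the pre-existing clone at recurrence through a second-order It\^o expansion of two logarithms.

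We prove both theorems in full, under the hypotheses of \cite{lwz}, which include $\alpha+\beta>1$ and $\beta>1+\lambda_1/\lambda_0$. Three observations replace the steps just listed.
\begin{enumerate}[label=(\arabic*)]
\item We study the \emph{difference} between the process and the ODE, discounted at the intrinsic growth rate. Competition among resistant cells then has a favorable sign and can be dropped. Gronwall's inequality is not needed, and the martingale part is bounded using first moments.
\item The same calculation covers the mutation-derived cells on their own scale. At recurrence the resistant population is exactly $n$, so the size of the pre-existing clone follows by subtraction.
\item The number of surviving clones is at least their squared total size divided by the sum of their squared sizes. That sum is controlled by a quadratic variation already bounded in step (2), so no coupling is needed.
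\end{enumerate}
The tools are not new. Exponential discounting is standard for branching processes and appears in \cite{bansaye2024}. Our Lemma~\ref{lem:sign} is a variant, with a forcing term, of \cite[Lemma~10]{bbl2010}. The inequality in (3) says that richness is at least the inverse Simpson index \cite{hill1973}. Our treatment of the sensitive cells is essentially that of \cite{lwz}, where the ODE is also compared with logistic growth. Our contribution is to combine these tools into a short proof. We do not reprove every auxiliary proposition of \cite{lwz}. For instance, we do not need its polynomial rate for the recurrence time, and we locate the clone count only up to a tight random factor.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results for the deterministic system (Section~\ref{sec:det}), the stochastic system (Section~\ref{sec:stoch}) and the estimators (Section~\ref{sec:est}). The proofs follow in the appendices, in the same order. For numerical experiments we refer to \cite[Section~4]{lwz}.

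\section{Model}
\label{sec:model}

Fix $\alpha,\beta\in(0,1)$ and $k>1$, and let $K=kn$ be the carrying capacity. We write $Z_0(t)$ and $Z_1(t)$ for the numbers of sensitive and resistant cells, with $Z_0(0)=n$ and $Z_1(0)=n^{\beta}$. In the initial conditions, both here and in the ODE below, $n^\beta$ is rounded up to an integer; this affects only constants. Put $X_i=Z_i/K$ and $X=(X_0,X_1)$.

A sensitive cell divides at rate $r_0$, dies at rate $d_0$, and produces an additional, resistant cell at rate $n^{-\alpha}$. Every such mutant founds a new clone. A resistant cell divides at rate $f(X(t))$ and dies at rate $d_1$, whatever its clone. With $r_1=f(0,0)$, we assume throughout that
\[
\lambda_0:=r_0-d_0<0<\lambda_1:=r_1-d_1 .
\]
Let $\psi:=r_1-f$ be the part of the birth rate lost to competition. The following is also assumed throughout.

\begin{assumption}
\label{assump:f}
The function $f:[0,\infty)^2\to[0,\infty)$ is Lipschitz continuous and non-increasing in its second variable, and
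\[
0\le \psi(x_0,x_1)\le \lambda_1(x_0+x_1).
\]
\end{assumption}

Every birth rate allowed by \cite[Assumption~2.1]{lwz} has these properties. Lipschitz continuity is their (A1), monotonicity and $\psi\ge0$ follow from their (A3), and the upper bound on $\psi$ is their (A5).

We split $Z_1=Z_\beta+Z_m$. Here $Z_\beta$ counts the pre-existing clone, that is, the descendants of the initial resistant cells, and $Z_m$ counts the cells in clones founded by mutation. The triple $(Z_0,Z_\beta,Z_m)$ has the same jump rates as in the Poisson measure construction of \cite{lwz}. Let $B_j(t)$ be the size of the clone founded by the $j$th mutation, taken to be zero if that mutation has not occurred. Then $Z_m=\sum_j B_j$, and the number of surviving clones is
\[
I_n(t):=\#\{j: B_j(t)>0\}.
\]

To treat the three resistant populations together, we set
\[
\chi_1=\chi_m=1,\quad \chi_\beta=0,\qquad N_1=N_\beta=n^{\beta},\quad N_m=n^{1-\alpha}.
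\]
Thus $\chi_i$ records whether population $i$ receives mutants, and $N_i$ will be its scale. When $\alpha+\beta>1$,
\begin{equation}
\label{eq:scales}
\chi_i\, n^{1-\alpha}\le N_i\le n^{\beta},\qquad i\in\{1,\beta,m\}.
\end{equation}
The deterministic approximation is given by $y_0(t)=e^{\lambda_0t}/k$ and
\begin{equation}
\label{eq:ode}
\dot y_i=\big(\lambda_1-\psi(y)\big)y_i+\chi_i\,n^{-\alpha}y_0,\qquad y_i(0)=X_i(0),\qquad i\in\{1,\beta,m\},
\end{equation}
where $y=(y_0,y_1)$. We write $z_i=Ky_i$. The deterministic and stochastic recurrence times are
\[
\zeta_n:=\inf\{t>0: z_1(t)=n\},\qquad \gamma_n:=\inf\{t>0: Z_1(t)=n\}.
\]
We will compare both with
\[
t_n:=\frac{1-\beta}{\lambda_1}\log n,\qquad\text{so that}\qquad e^{\lambda_1t_n}=n^{1-\beta}.
\]

All estimates are for sufficiently large $n$. The positive constants $c$ and $C$ may change from line to line. They may depend on the model and on the fixed numbers $\delta$ and $\ell$ below, but not on $n$ or $t$. We write $V_n=O_P(a_n)$ if $\lim_{R\to\infty}\limsup_{n}\PP(|V_n|>Ra_n)=0$, with the convention that $|V_n|=\infty$ wherever $V_n$ is undefined.

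\section{Theoretical Results}
\label{sec:results}

\subsection{Asymptotic Behavior of the Deterministic System}
\label{sec:det}

Our first result says that, up to recurrence, competition changes the deterministic trajectories only by bounded factors.

\begin{proposition}
\label{prop:ode}
Suppose $\alpha+\beta>1$, and fix $\delta>0$ and $\ell\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For $i\in\{1,\beta,m\}$ and all $t\ge0$, we have $z_i(t)\le CN_ie^{\lambda_1t}$.
\item The first time $\zeta_n(\ell)$ at which $y_1=\ell$ satisfies $|\zeta_n(\ell)-t_n|\le C$. In particular, taking $\ell=1/k$ gives $|\zeta_n-t_n|\le C$.
\item We have $z_i(t)\ge cN_ie^{\lambda_1t}$ on $[0,\zeta_n+\delta]$ for $i\in\{1,\beta\}$, and on $[1,\zeta_n+\delta]$ for $i=m$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:ode}.

\subsection{Asymptotic Behavior of the Stochastic System}
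\label{sec:stoch}

We turn to the FLLN. Define
\[
\kappa:=\frac12\left(1+\frac{(1-\beta)\lambda_0}{\lambda_1}\right),
\]
and note that $\kappa>0$ exactly when $\beta>1+\lambda_1/\lambda_0$.

\begin{theorem}
\label{thm:flln}
Suppose $\alpha+\beta>1$, and fix $\delta>0$. Then
\begin{align}
\EE\sup_{0\le t\le\zeta_n+\delta}\left|\frac{X_0(t)}{y_0(t)}-1\right|&\le Cn^{-\kappa},\label{eq:ratio0}\\
\EE\sup_{0\le t\le\zeta_n+\delta}\left|\frac{X_i(t)}{y_i(t)}-1\right|&\le Cn^{-\beta/2},\qquad i\in\{1,\beta\},\label{eq:ratio1}\\
\EE\sup_{1\le t\le\zeta_n+\delta}\left|\frac{X_m(t)}{y_m(t)}-1\right|&\le Cn^{-(1-\alpha)/2}.\label{eq:ratiom}
\end{align}
Consequently, for every $\epsilon>0$, $u<\beta/2$ and $i\in\{1,\beta\}$,
\[
\lim_{n\to\infty}\PP\left(n^{u}\sup_{t\le\zeta_n+\delta}\left|\frac{X_i(t)}{y_i(t)}-1\right|>\epsilon\right)=0 .
\]
If also $\beta>1+\lambda_1/\lambda_0$, the same limit holds for $i=0$ with $u=0$.
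\end{theorem}

\noindent\textit{Proof.} Given in Appendix~\ref{app:flln}.

\medskip
This contains \cite[Theorem~1]{lwz}, where the limit for $i=\beta$ is obtained for $u<\min\{\beta/2,\alpha+\beta-1\}$. The additional estimate \eqref{eq:ratiom} lets us read off the composition of the tumor at recurrence.

\begin{proposition}
\label{prop:rec}
Suppose $\alpha+\beta>1$. There are constants $c,C>0$ such that, with probability tending to one, $|\gamma_n-t_n|\le C$ and
\[
cn^{1-\alpha-\beta}\le \frac{Z_m(\gamma_n)}{n}\le \log\frac{n}{Z_\beta(\gamma_n)}\le Cn^{1-\alpha-\beta}.
\]
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:rec}.

\medskip
The remaining observable is the number of surviving clones.

\begin{proposition}
\label{prop:clones}
Suppose $\alpha+\beta>1$. Then $\log I_n(\gamma_n)=(1-\alpha)\log n+O_P(1)$.
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:clones}.

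\subsection{Consistency of the Estimators}
\label{sec:est}

The estimators introduced in \cite{lwz} are
\begin{align*}
\hat\alpha&:=1-\frac{\log I_n(\gamma_n)}{\log n},&
\hat\beta&:=1-\hat\alpha-\frac{\log\log\big(n/Z_\beta(\gamma_n)\big)}{\log n},\\[4pt]
\hat\lambda_0&:=\frac1{\gamma_n}\log\frac{Z_0(\gamma_n)}{n},&
\hat\lambda_1&:=\frac{1-\hat\beta}{\gamma_n}\log n .
\end{align*}
The next result contains \cite[Theorem~2]{lwz}.

\begin{theorem}
\label{thm:est}
Suppose $\alpha+\beta>1$. Then $\hat\alpha-\alpha$, $\hat\beta-\beta$ and $\hat\lambda_1-\lambda_1$ are $O_P(1/\log n)$. If also $\beta>1+\lambda_1/\lambda_0$, then $\hat\lambda_0-\lambda_0=O_P(n^{-\kappa}/\log n)$, and so all four estimators are consistent.
\end{theorem}

\noindent\textit{Proof.} Given in Appendix~\ref{app:est}.

\appendix

\section{Proof of Proposition \ref{prop:ode}}
\label{app:ode}

\begin{proof}
(i) Let $\Gamma(t)=\int_0^t\psi(y(s))\,ds$, which is non-negative and non-decreasing. Variation of constants in \eqref{eq:ode} gives
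\begin{equation}
\label{eq:voc}
e^{-\lambda_1t}z_i(t)=z_i(0)e^{-\Gamma(t)}+\chi_i\,n^{1-\alpha}\int_0^te^{(\lambda_0-\lambda_1)s}\,e^{\Gamma(s)-\Gamma(t)}\,ds .
\end{equation}
By \eqref{eq:scales}, the right-hand side is at most $CN_i$. In particular,
\begin{equation}
\label{eq:y1upper}
y_1(t)\le Ce^{\lambda_1(t-t_n)}.
\end{equation}

(ii) The bound $\zeta_n(\ell)\ge t_n-C$ follows from \eqref{eq:y1upper}. Before time $\zeta_n(\ell)$ we have $0<y_1<\ell$, and Assumption~\ref{assump:f} gives $\dot y_1\ge\lambda_1(1-y_0-y_1)y_1$. Hence
\[
\frac{d}{dt}\log\frac{y_1}{1-y_1}=\frac{\dot y_1}{y_1(1-y_1)}\ge\lambda_1-\frac{\lambda_1y_0}{1-\ell}.
\]
Now $\int_0^\infty y_0\,dt=1/(k|\lambda_0|)$ and $\log y_1(0)\ge-\lambda_1t_n-\log k$. Integrating, we obtain $\log\frac{\ell}{1-\ell}\ge\lambda_1(t-t_n)-C$ for every $t<\zeta_n(\ell)$. Thus $\zeta_n(\ell)\le t_n+C$.

(iii) By Assumption~\ref{assump:f}, \eqref{eq:y1upper} and (ii),
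\[
\Gamma(\zeta_n+\delta)\le\lambda_1\int_0^{\zeta_n+\delta}(y_0+y_1)\,dt\le C .
\]
So for $t\le\zeta_n+\delta$ both factors involving $\Gamma$ in \eqref{eq:voc} are at least $e^{-C}$. For $i\in\{1,\beta\}$, keep the first term of \eqref{eq:voc}. For $i=m$ and $t\ge1$, keep the part of the integral over $[0,1]$.
\end{proof}

\section{Proof of Theorem \ref{thm:flln}}
\label{app:flln}

We need one deterministic fact, which allows us to ignore any drift that points toward zero (compare \cite[Lemma~10]{bbl2010}).

\begin{lemma}
\label{lem:sign}
Let $\Delta(t)=M(t)+\int_0^tq(s)\,ds$ on $[0,T]$, where $M$ is bounded, $M(0)=0$ and $q$ is integrable. If $\sgn(\Delta)\,q\le p$ on $[0,T]$ for an integrable $p\ge0$, then
\[
\sup_{[0,T]}|\Delta|\le2\sup_{[0,T]}|M|+\int_0^Tp(s)\,ds .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $t$ with $\Delta(t)>0$. The set $A=\{r\in[0,t]:\Delta(r)\le0\}$ contains $0$. Let $s=\sup A$. On $(s,t]$ we have $\Delta>0$, and hence $q\le p$. For $r\in A$ it follows that
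\[
\Delta(t)\le\Delta(t)-\Delta(r)\le2\sup_{[0,T]}|M|+\int_r^s|q|+\int_s^tp .
\]
Let $r\to s$ within $A$.
\end{proof}

Set $T=\zeta_n+\delta$, so that $T\le t_n+C$ by Proposition~\ref{prop:ode}(ii). We use Dynkin's formula for jump processes and the usual expression for the predictable quadratic variation, namely the time integral of the jump rates times the squared jumps (see, e.g., \cite[Section~8]{darling2008}). Since the birth rates per cell are bounded, the total population is dominated by a Yule process, which has all moments. The local martingales below are therefore square-integrable martingales on bounded intervals.

\subsection*{Sensitive cells}

The process $M_0=X_0/y_0-1=e^{-\lambda_0t}Z_0/n-1$ is a martingale started at $0$. Hence $\EE Z_0(t)=ne^{\lambda_0t}$, and
\[
\EE M_0(t)^2=\frac{r_0+d_0}{n^2}\int_0^te^{-2\lambda_0s}\,\EE Z_0(s)\,ds\le\frac{C}{n}e^{-\lambda_0t}.
\]
At $t=T$ this is at most $Cn^{-2\kappa}$, so Doob's $L^2$ inequality gives \eqref{eq:ratio0}. Since $X_0-y_0=y_0M_0$, we also get
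\begin{equation}
\label{eq:int0}
\int_0^\infty\EE|X_0-y_0|\,dt\le Cn^{-1/2}\int_0^\infty e^{\lambda_0t/2}\,dt\le Cn^{-1/2}.
\end{equation}

\subsection*{Resistant cells}

For $i\in\{1,\beta,m\}$, Dynkin's formula reads
\begin{equation}
\label{eq:dynkin}
e^{-\lambda_1t}Z_i(t)=Z_i(0)+M_i(t)+\int_0^te^{-\lambda_1s}\big[\chi_in^{-\alpha}Z_0-\psi(X)Z_i\big]\,ds,
\end{equation}
where $M_i$ is a martingale with $M_i(0)=0$ and
\begin{equation}
\label{eq:bracket}
\langle M_i\rangle_t=\int_0^te^{-2\lambda_1s}\big[(f(X)+d_1)Z_i+\chi_in^{-\alpha}Z_0\big]\,ds .
\end{equation}
Take expectations in \eqref{eq:dynkin} and use $\psi\ge0$ and \eqref{eq:scales}. This gives $\EE Z_i(t)\le CN_ie^{\lambda_1t}$. Inserting this bound and $f\le r_1$ in \eqref{eq:bracket}, and then applying Doob's inequality, we find
\begin{equation}
\label{eq:mart}
\EE\langle M_i\rangle_\infty\le CN_i,\qquad \EE\sup_{[0,T]}|M_i|\le C\sqrt{N_i}.
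\end{equation}

The function $z_i$ satisfies \eqref{eq:dynkin} with $(Z_0,X)$ replaced by $(z_0,y)$ and with no martingale term. The discounted error
\[
\Delta_i(t):=e^{-\lambda_1t}\big(Z_i(t)-z_i(t)\big)
\]
therefore equals $M_i(t)+\int_0^tq_i\,ds$, where
\begin{equation}
\label{eq:drift}
\begin{aligned}
q_i={}&-\psi(X)\Delta_i-e^{-\lambda_1t}z_i\big[\psi(X_0,X_1)-\psi(X_0,y_1)\big]\\
&-e^{-\lambda_1t}z_i\big[\psi(X_0,y_1)-\psi(y_0,y_1)\big]+\chi_i\,kn^{1-\alpha}e^{-\lambda_1t}(X_0-y_0).
\end{aligned}
\end{equation}
Recall that $\psi$ is Lipschitz and that $0\le e^{-\lambda_1t}z_i\le CN_i$. We examine the terms of \eqref{eq:drift} in order.
\begin{itemize}
\item The first term, multiplied by $\sgn(\Delta_i)$, is non-positive because $\psi\ge0$.
\item The second term is at most $CN_i|X_1-y_1|$ in absolute value. When $i=1$, its product with $\sgn(\Delta_1)$ is non-positive, because $\psi$ is non-decreasing in its second variable and $X_1-y_1$ has the sign of $\Delta_1$.
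\item The last two terms are at most $CN_i|X_0-y_0|$ in absolute value, using \eqref{eq:scales}.
\end{itemize}
Thus
\[
\sgn(\Delta_i)\,q_i\le CN_i\big(|X_0-y_0|+\mathbf 1_{\{i\ne1\}}|X_1-y_1|\big).
\]
Apply Lemma~\ref{lem:sign} to each path and take expectations. By \eqref{eq:int0}, \eqref{eq:mart} and $N_in^{-1/2}\le\sqrt{N_i}$,
\begin{equation}
\label{eq:key}
\EE\sup_{[0,T]}|\Delta_i|\le C\sqrt{N_i}+\mathbf 1_{\{i\ne1\}}\,CN_i\int_0^T\EE|X_1-y_1|\,dt .
\end{equation}

For $i=1$ the last term is absent, so $\EE\sup_{[0,T]}|\Delta_1|\le Cn^{\beta/2}$. Since $X_1-y_1=e^{\lambda_1t}\Delta_1/K$ and $e^{\lambda_1T}\le Cn^{1-\beta}$, it follows that
\[
\int_0^T\EE|X_1-y_1|\,dt\le Cn^{\beta/2-1}e^{\lambda_1T}\le Cn^{-\beta/2}.
\]
By \eqref{eq:scales} we have $N_in^{-\beta/2}\le\sqrt{N_i}$. Returning to \eqref{eq:key}, we conclude that
\[
\EE\sup_{[0,T]}|\Delta_i|\le C\sqrt{N_i},\qquad i\in\{1,\beta,m\}.
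\]
On the intervals in Proposition~\ref{prop:ode}(iii) we have $|X_i/y_i-1|\le|\Delta_i|/(cN_i)$. This proves \eqref{eq:ratio1} and \eqref{eq:ratiom}. The limits in probability follow from Markov's inequality. \qed

\section{Proof of Proposition \ref{prop:rec}}
\label{app:rec}

\begin{proof}
Fix $\ell,\eta\in(0,1)$ with $(1-\eta)\ell>1/k$. By Proposition~\ref{prop:ode}(ii) we can fix $\delta$ so that $\zeta_n(\ell)\le T:=\zeta_n+\delta$ for all large $n$. By Theorem~\ref{thm:flln}, with probability tending to one,
\[
|Z_1/z_1-1|\le\eta\ \text{ on }[0,T]\qquad\text{and}\qquad|Z_m/z_m-1|\le\eta\ \text{ on }[1,T].
\]
We work on this event. Then $Z_1(\zeta_n(\ell))\ge(1-\eta)\ell K>n$. Since $Z_1$ starts below $n$ and moves by unit steps, $\gamma_n\le T\le t_n+C$. Moreover, $n=Z_1(\gamma_n)\le Cn^\beta e^{\lambda_1\gamma_n}$ by Proposition~\ref{prop:ode}(i), so $\gamma_n\ge t_n-C\ge1$.

By Proposition~\ref{prop:ode}(i) and (iii), the fraction $x:=Z_m(\gamma_n)/n$ now lies between two positive constant multiples of $N_me^{\lambda_1t_n}/n=n^{1-\alpha-\beta}$. In particular $x\le1/2$ for large $n$. Finally, $Z_\beta(\gamma_n)=n-Z_m(\gamma_n)$, so
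\[
\log\frac{n}{Z_\beta(\gamma_n)}=-\log(1-x)\in[x,2x].\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:clones}}
\label{app:clones}

\begin{proof}
The total number of mutations has mean $n^{-\alpha}\int_0^\infty\EE Z_0\,dt=n^{1-\alpha}/|\lambda_0|$, and it bounds $I_n$ at all times. Since $\PP(\gamma_n<\infty)\to1$, Markov's inequality gives $I_n(\gamma_n)=O_P(n^{1-\alpha})$.

For the lower bound, let $S=\sum_jB_j^2$. The Cauchy--Schwarz inequality gives $Z_m^2\le I_nS$. A birth in clone $j$ changes $S$ by $2B_j+1$, a death changes it by $-2B_j+1$, and a mutation changes it by $1$. The drift of $e^{-2\lambda_1t}S$ is therefore
\[
e^{-2\lambda_1t}\big[-2\psi(X)S+(f(X)+d_1)Z_m+n^{-\alpha}Z_0\big],
\]
which is at most the integrand of $\langle M_m\rangle$ in \eqref{eq:bracket}. As $S(0)=0$, optional stopping at the bounded time $\tau=\gamma_n\wedge2t_n$ and \eqref{eq:mart} yield
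\[
\EE\big[e^{-2\lambda_1\tau}S(\tau)\big]\le\EE\langle M_m\rangle_\infty\le Cn^{1-\alpha}.
\]
By Proposition~\ref{prop:rec}, with probability tending to one we have $\tau=\gamma_n$ and $e^{-\lambda_1\tau}Z_m(\tau)\ge cn^{1-\alpha}$. On that event,
\[
\frac{n^{1-\alpha}}{I_n(\gamma_n)}\le\frac{n^{1-\alpha}S(\tau)}{Z_m(\tau)^2}\le C\,\frac{e^{-2\lambda_1\tau}S(\tau)}{n^{1-\alpha}}.
\]
The right-hand side has bounded mean, so $n^{1-\alpha}/I_n(\gamma_n)=O_P(1)$. Together with the upper bound, this proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}
\label{app:est}

\begin{proof}
By Proposition~\ref{prop:rec}, $\gamma_n-t_n=O_P(1)$ and $1/\gamma_n=O_P(1/\log n)$.

\medskip
\noindent\textbf{(1)} $\hat\alpha$: Proposition~\ref{prop:clones} says exactly that $(\hat\alpha-\alpha)\log n=O_P(1)$.

\medskip
\noindent\textbf{(2)} $\hat\beta$: Proposition~\ref{prop:rec} gives $\log\log(n/Z_\beta(\gamma_n))=(1-\alpha-\beta)\log n+O_P(1)$. Hence
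\[
\hat\beta-\beta=\alpha-\hat\alpha+O_P(1/\log n)=O_P(1/\log n).
\]

\noindent\textbf{(3)} $\hat\lambda_0$: Assume $\beta>1+\lambda_1/\lambda_0$, so that $\kappa>0$. Choose $\delta$ as in Appendix~\ref{app:rec}, so that $\PP(\gamma_n\le\zeta_n+\delta)\to1$. Then \eqref{eq:ratio0} gives $X_0(\gamma_n)/y_0(\gamma_n)=1+O_P(n^{-\kappa})$, and
\[
\hat\lambda_0-\lambda_0=\frac1{\gamma_n}\log\frac{X_0(\gamma_n)}{y_0(\gamma_n)}=O_P(n^{-\kappa}/\log n).
\]

\noindent\textbf{(4)} $\hat\lambda_1$: Since $\lambda_1t_n=(1-\beta)\log n$, part (2) gives
\[
\hat\lambda_1-\lambda_1=\frac{(\beta-\hat\beta)\log n+\lambda_1(t_n-\gamma_n)}{\gamma_n}=O_P(1/\log n).\qedhere
\]
\end{proof}

\end{document}
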